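# Sharp finite-dimensional convergence rates, under a linear error bound, for a hybrid method for variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onjai-uea and Phuengrattana proved strong convergence, without a rate, of a hybrid method for common solutions of variational inequalities and of fixed point problems for single-valued and multi-valued mappings. We determine the worst-case rate of this method in $\mathbb R^d$ under a linear error bound. Let $\mathcal F$ be the solution set and let $m=\min\{\dim\mathcal F,d-1\}$. If $m\ge2$, the error after $n$ steps is $O(n^{-1/\chi_m})$, where $\chi_m$ is the sum of the first $m-1$ terms of $\frac12+\frac12+\frac14+\frac14+\frac18+\frac18+\cdots$. Examples, which depend on $n$ but have uniform constants, show that this order is optimal for every $m\ge2$. If $m\le1$, the error decays faster than every power of $n$. Thus the known order $n^{-1/2}$ for methods of this type is improved in every finite dimension. We give applications to complementarity and best approximation problems.

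**MSC:** 47H09; 47H10; 47J25; 52A27

**Keywords:** shrinking projection method; rate of convergence; error bound; multi-valued mappings; variational inequality problems

## 1 Introduction

Throughout, $D$ is a nonempty closed convex subset of a real Hilbert space $X$. We write $CB(D)$ for the nonempty closed bounded subsets of $D$, $H$ for the Hausdorff metric, and $F(\cdot)$ for fixed point sets. A mapping $T:D\to CB(D)$ is

(i) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $H(Tx,Tp)\le\|x-p\|$ for all $x\in D$, $p\in F(T)$;

(ii) *$L$-Lipschitzian* if $H(Tx,Ty)\le L\|x-y\|$ for all $x,y\in D$.

Following Osilike and Isiogugu [2], we call $t:D\to D$ *$k$-strictly pseudononspreading*, where $0\le k<1$, if for all $x,y\in D$
$$\|tx-ty\|^2\le\|x-y\|^2+k\|(I-t)x-(I-t)y\|^2+2\langle x-tx,y-ty\rangle .$$
A mapping $B:D\to X$ is *$\phi$-inverse strongly monotone*, where $\phi>0$, if $\langle x-y,Bx-By\rangle\ge\phi\|Bx-By\|^2$ on $D$. We put
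$$VI(D,B)=\{p\in D:\langle Bp,v-p\rangle\ge0\text{ for all }v\in D\}.$$

Given $U_1,\dots,U_N:D\to D$ and nonnegative triples $\delta_j=(\delta^j_1,\delta^j_2,\delta^j_3)$ with sum $1$, let
$$V_0=I,\qquad V_j=\delta_1^jU_jV_{j-1}+\delta_2^jV_{j-1}+\delta_3^jI.\tag{1.1}$$
Then $V_N$ is the *$S$-mapping* of Kangtunyakarn and Suantai [3]. The choice $\delta_j=(\beta_j,0,1-\beta_j)$ gives the earlier *$W$-mapping* of Atsushiba and Takahashi [4].

We work under the following assumptions, in which $1\le i,j\le N$.

**(A1)** $t_i:D\to D$ is $k$-strictly pseudononspreading, $0<\lambda<1-k$, and $W$ is the $W$-mapping generated by $R_i=(1-\lambda)I+\lambda t_i$ and numbers $\beta_j\in(0,1]$.

**(A2)** $B_i:D\to X$ is $\phi_i$-inverse strongly monotone, $0<\eta<2\min_i\phi_i$, and $S$ is the $S$-mapping generated by $G_i=P_D(I-\eta B_i)$ and triples with $\delta_1^j>0$.

**(A3)** $T_i:D\to CB(D)$ is quasi-nonexpansive and $L$-Lipschitzian, the set
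$$\mathcal F=\bigcap_{i=1}^N\bigl(F(t_i)\cap F(T_i)\cap VI(D,B_i)\bigr)$$
is nonempty, and $T_ip=\{p\}$ for $p\in\mathcal F$.

**(A4)** $(\alpha_n^{(1)},\alpha_n^{(2)},\alpha_n^{(3)})$ and $(\gamma_n^{(0)},\dots,\gamma_n^{(N)})$ are nonnegative vectors with sum $1$, with $\alpha_n^{(2)},\alpha_n^{(3)}\ge a>0$ and $\gamma_n^{(0)},\dots,\gamma_n^{(N)}\ge b>0$.

By the *parameters* we mean $N,k,\lambda,\beta_j,\phi_i,\eta,\delta_j,L,a,b$.

In 2008, Takahashi, Takeuchi and Kubota [5] introduced the shrinking projection method. In 2015, Onjai-uea and Phuengrattana [1] proposed the following version, which adds two half-spaces at each step: $x_1\in C_1=D$ and
$$\begin{aligned}
y_n&=\alpha_n^{(1)}x_n+\alpha_n^{(2)}Wx_n+\alpha_n^{(3)}Sx_n,\\
z_n&=\gamma_n^{(0)}y_n+\textstyle\sum_{i=1}^N\gamma_n^{(i)}q_n^{(i)},\qquad q_n^{(i)}\in T_iy_n,\\
C_{n+1}&=\{p\in C_n:\|z_n-p\|\le\|y_n-p\|\le\|x_n-p\|\},\\
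x_{n+1}&=P_{C_{n+1}}x_1 .
\end{aligned}\tag{1.2}$$
Their main result [1, Theorem 3.2] is that the three sequences converge strongly to $u=P_{\mathcal F}x_1$. It has some further hypotheses, notably that each $t_i$ is continuous and $\alpha_n^{(1)}\to0$. It gives no rate.

A standard hypothesis for obtaining rates is a linear error bound. Put
$$\operatorname{res}(x)=\max_i\max\{\|x-t_ix\|,\ \|x-G_ix\|,\ \operatorname{dist}(x,T_ix)\}.$$
The bound asks for $\mu>0$ such that
$$\operatorname{dist}(x,\mathcal F)\le\mu\operatorname{res}(x)\quad\text{for all }x\in D\text{ with }\|x-u\|\le\|x_1-u\|.\tag{1.3}$$
Under a condition of this kind, Pang [6, Theorem 4.8] proved the rate $O(n^{-1/2})$ for Haugazeau-type methods, by an argument that still applies when more half-spaces are kept. Estimates of this order for cutting-plane methods go back to Levitin and Polyak [7]. Pang also gave lower bounds for a model of such methods in which the dimension and the number of constraints are large. These results leave the following question.

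**Question A** How fast does (1.2) converge under (1.3) when the dimension $d$ is fixed?

We answer it in terms of $m=\min\{\dim\mathcal F,d-1\}$ and
$$\chi_m=\sum_{i=1}^{m-1}2^{-\lceil i/2\rceil}<2 .$$
For $m\ge2$ the worst-case error has exact order $n^{-1/\chi_m}$. The upper bound is Theorem 3.4, and the matching lower bound is Example 5.1.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| worst-case error | $n^{-2}$ | $n^{-1}$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-8/13}$ | $n^{-4/7}$ |

For $m=1$ and $m=0$ we obtain the upper bounds $O(e^{-c\sqrt n})$ and $O(e^{-cn})$. Optimality refers to the method (1.2); we do not claim that this method is optimal among all algorithms.

The main tool is a packing estimate, Lemma 3.2. It refines the exponent $(m-1)/2$ in the polytope approximation theorem of Dudley [8] and Bronshtein and Ivanov [9] for point sets with two-dimensional covering numbers. We borrow from these authors the idea of moving points along normals before comparing volumes. Our ellipsoids play the role of the Macbeath regions used in cap coverings; see [10].

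Theorem 3.4 also gives strong convergence in any Hilbert space under (A1)–(A4) alone. That part is a routine extension of [1], in the spirit of [2] and of Bauschke, Chen and Wang [11].

## 2 Preliminaries

We collect the known facts that will be used. The letters $c$ and $C$, without subscripts, denote positive constants that may change from line to line.

**Lemma 2.1** ([12]) *Let $K\subset X$ be nonempty, closed and convex, and let $x,y\in X$, $p\in K$. Then $\langle x-P_Kx,p-P_Kx\rangle\le0$ and*
$$\|P_Kx-P_Ky\|^2\le\|x-y\|^2-\|(x-P_Kx)-(y-P_Ky)\|^2 .$$
*Moreover, $VI(D,B)=F(P_D(I-\eta B))$ for every $B:D\to X$ and $\eta>0$.*

**Lemma 2.2** ([12]) *For finitely many $v_i\in X$ and $\theta_i\ge0$ with $\sum_i\theta_i=1$,*
$$\Bigl\|\sum_i\theta_iv_i\Bigr\|^2=\sum_i\theta_i\|v_i\|^2-\sum_{i<j}\theta_i\theta_j\|v_i-v_j\|^2 .$$

The next lemma records the existence and basic properties of self-concordant barriers.

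**Lemma 2.3** ([13, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]) *For each $m\ge1$ there is $\vartheta\ge1$ with the following property. Every nonempty bounded open convex set $\Omega\subset\mathbb R^m$ carries a $C^3$ function $\Phi$ with positive definite Hessian such that the norms $\|h\|_x=\langle\nabla^2\Phi(x)h,h\rangle^{1/2}$ satisfy, for $x\in\Omega$ and $h,y\in\mathbb R^m$:*

(i) *$|\langle\nabla\Phi(x),h\rangle|\le\vartheta\|h\|_x$;*

(ii) *if $s=\|y-x\|_x<1$, then $y\in\Omega$ and $(1-s)\|h\|_x\le\|h\|_y\le(1-s)^{-1}\|h\|_x$;*

(iii) *if $x+h$ and $x-h$ belong to $\Omega$, then $\|h\|_x\le\vartheta$.*

**Lemma 2.4** *If $Q$ is a power of $2$, then a $Q\times Q$ square of points of $\mathbb Z^2$ admits a bijection $\pi$ onto $\{0,\dots,Q^2-1\}$ with $\|v-v'\|^2\le20|\pi(v)-\pi(v')|$.*

*Proof* Use Hilbert's ordering [14]. Its successive blocks of $4^j$ indices fill adjacent $2^j\times2^j$ squares. For $v\neq v'$, take the least $j\ge0$ with $|\pi(v)-\pi(v')|\le4^j$. Then $\|v-v'\|^2\le5\cdot4^j\le20|\pi(v)-\pi(v')|$. □

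## 3 Main results

Three lemmas precede the main theorem. The first compares one step of (1.2) with the residual.

**Lemma 3.1** *Assume* (A1)–(A4). *Then $\mathcal F$ is closed and convex, and there are $c_0,C>0$, depending only on the parameters, such that:*

(i) *$\operatorname{res}(x)\le C(\operatorname{res}(y)+\|x-y\|)$ for all $x,y\in D$;*

(ii) *if $x_n\in D$, $y_n,z_n$ are given by* (1.2), *and $p\in\mathcal F$, then $\|z_n-p\|\le\|y_n-p\|\le\|x_n-p\|$ and*
$$c_0\operatorname{res}(x_n)^2\le\|x_n-p\|^2-\|z_n-p\|^2 .$$

*Proof* (i) With $A=I-t_i$, the defining inequality for $t_i$ reads
$$(1-k)\|Ax-Ay\|^2\le2\langle x-y,Ax-Ay\rangle+2\langle Ax,Ay\rangle.\tag{3.1}$$
Put $\Delta=\|Ax-Ay\|$ and $s=\|x-y\|+\|Ay\|$. Then $(1-k)\Delta^2\le2s\Delta+2s^2$, so $\Delta\le4s/(1-k)$ and $\|Ax\|\le5s/(1-k)$. Also, $G_i$ is nonexpansive and $T_i$ is Lipschitzian. Hence each of the functions $f(x)=\|x-t_ix\|$, $\|x-R_ix\|$, $\|x-G_ix\|$, $\operatorname{dist}(x,T_ix)$ satisfies
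$$f(x)\le C\bigl(f(y)+\|x-y\|\bigr).\tag{3.2}$$
This gives (i).

(ii) Let $x\in D$ and $p\in\mathcal F$. Taking $y=p$ in (3.1), we obtain
$$\|R_ix-p\|^2\le\|x-p\|^2-\lambda(1-k-\lambda)\|x-t_ix\|^2 .$$
With $v=\eta(B_ix-B_ip)$, Lemma 2.1 and (A2) give
$$\|G_ix-p\|^2\le\|x-p\|^2-(2\phi_i/\eta-1)\|v\|^2-\|x-G_ix-v\|^2 .$$
Thus, for both $U_i=R_i$ and $U_i=G_i$,
$$\|U_ix-p\|^2\le\|x-p\|^2-c\|x-U_ix\|^2.\tag{3.3}$$
By (A3), we also have
$$\|q-p\|\le H(T_ix,\{p\})\le\|x-p\|\quad\text{for }q\in T_ix.\tag{3.4}$$
It follows that a point $p\in D$ lies in $\mathcal F$ if and only if $\|w-p\|\le\|x-p\|$ for all $x\in D$, all $i$ and all $w\in\{R_ix,G_ix\}\cup T_ix$; for sufficiency, take $x=p$. Therefore $\mathcal F$ is closed and convex.

For either family $\{U_i\}$, with its own weights, define $V_j$ by (1.1) and put
$$s_j=\|V_{j-1}x-U_jV_{j-1}x\|,\qquad E_j=\|x-p\|^2-\|V_jx-p\|^2 .$$
By (3.3), Lemma 2.2 and induction, $E_j\ge\delta_1^j(E_{j-1}+cs_j^2)\ge0$. Hence $\sum_js_j\le C\sqrt{E_N}$. Since $\|V_jx-x\|\le\|V_{j-1}x-x\|+s_j$, inequality (3.2) yields
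$$\|V_Nx-x\|+\max_j\|x-U_jx\|\le C\sqrt{E_N}.\tag{3.5}$$

Let $E^W$ and $E^S$ be the values of $E_N$ at $x=x_n$ for the two families. By Lemma 2.2 and (3.4),
$$\begin{aligned}\|y_n-p\|^2&\le\|x_n-p\|^2-a(E^W+E^S),\\ \|z_n-p\|^2&\le\|y_n-p\|^2-b^2\max_i\|q_n^{(i)}-y_n\|^2 .\end{aligned}$$
Together with (3.5), this bounds each of $\|x_n-R_ix_n\|$, $\|x_n-G_ix_n\|$, $\|x_n-y_n\|$ and $\operatorname{dist}(y_n,T_iy_n)$ by $C(\|x_n-p\|^2-\|z_n-p\|^2)^{1/2}$. By (3.2), the same kind of bound holds for $\operatorname{dist}(x_n,T_ix_n)$. This proves (ii). □

The second lemma is the source of the exponent $\chi_m$.

**Lemma 3.2** *Let $m\ge1$, $\Lambda\ge1$ and $0<\varepsilon\le1$. Let $K\subset\mathbb R^m$ be a convex set contained in a ball of radius $1$, and let $w_1,\dots,w_M\in K$ satisfy the following conditions:*

(a) *$K$ contains the ball of radius $\varepsilon$ about each $w_n$;*

(b) *for each $n$ there is a linear functional $f_n$ with $f_n(w-w_n)\le\Lambda$ for $w\in K$ and $f_n(w_l-w_n)\le-1$ for $l>n$;*

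(c) *for each $\sigma\in(0,1]$, the points can be covered by at most $\Lambda\sigma^{-2}$ balls of radius $\sigma$.*

*Then $M\le C\varepsilon^{-\chi_m}$ if $m\ge2$, and $M\le C\log(2/\varepsilon)$ if $m=1$, where $C$ depends only on $m$ and $\Lambda$.*

*Proof* The argument has three steps.

*Step 1. We surround the points by disjoint ellipsoids.*

Apply Lemma 2.3 to the interior of $K$, and write $\|\cdot\|_n$ for $\|\cdot\|_{w_n}$. By Lemma 2.3(ii) and (b), $|f_n(h)|\le\Lambda\|h\|_n$ for all $h$. Hence $\|w_l-w_n\|_n\ge1/\Lambda$ for $l>n$. Put
$$\mathcal E_n=\{w:\|w-w_n\|_n\le1/(6\Lambda)\}.$$
For $w\in\mathcal E_n$ we have
$$\tfrac12\|\cdot\|_n\le\|\cdot\|_w\le2\|\cdot\|_n.\tag{3.6}$$
If $\mathcal E_n$ met $\mathcal E_l$ with $l>n$, then $\|\cdot\|_n\le4\|\cdot\|_l$, and so $\|w_l-w_n\|_n\le5/(6\Lambda)$. This is impossible, so the ellipsoids are disjoint.

Write the eigenvalues of $\nabla^2\Phi(w_n)$ as $a_{n,i}^{-2}$, with $0<a_{n,1}\le\dots\le a_{n,m}$. Lemma 2.3(ii), (iii) and (a) give $\varepsilon/\vartheta\le a_{n,i}\le1$. The indices are therefore partitioned into the classes
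$$I_Q=\{n:1/Q<a_{n,1}\le2/Q\},\qquad Q=2,4,8,\dots,\quad Q\le2\vartheta/\varepsilon .$$
It suffices to prove $|I_Q|\le CQ^{\chi_m}$, where $\chi_1=0$, and then sum over $Q$. Fix $Q$. For $n\in I_Q$ write $a_{n,i}=Q^{\tau_{n,i}-1}$, so that $0<\tau_{n,i}\le1$ and $Q^{\tau_{n,1}}\le2$.

*Step 2. Let $\psi(s,\tau)=\min\{\tau,\max\{s-\tau,0\}\}$. We show that*
$$\sum_{n\in I_Q}Q^{-\sum_{i=2}^m\psi(s,\tau_{n,i})}\le CQ^{2-2s}\qquad(0<s\le1).\tag{3.7}$$

Put $\sigma=Q^{s-1}$ and
$$\Psi(w)=w+\frac\sigma Q\nabla\Phi(w),\qquad\mathcal E_n'=\{w\in\mathcal E_n:\|w-w_n\|\le\sigma\}.$$
The map $\Psi$ is injective because $\Phi$ is convex. For $n\in I_Q$, Lemma 2.3(i) and (3.6) give $\|\nabla\Phi\|\le2\vartheta Q$ on $\mathcal E_n$. Thus $\Psi(\mathcal E'_n)$ lies within distance $(1+2\vartheta)\sigma$ of $w_n$. These images are disjoint, so by (c) the sum of their volumes is at most $C\sigma^{m-2}$.

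On the other hand, $\mathcal E_n'$ contains an ellipsoid with semi-axes $\min\{a_{n,i},\sigma\}/(6\Lambda)$. By (3.6), the Jacobian determinant of $\Psi$ on $\mathcal E_n$ is at least $4^{-m}\prod_i(1+\sigma/(Qa_{n,i}^2))$. A change of variables gives
$$\sum_{n\in I_Q}\prod_{i=1}^m\min\Bigl\{\frac{a_{n,i}}\sigma,1\Bigr\}\Bigl(1+\frac{\sigma}{Qa_{n,i}^2}\Bigr)\le C\sigma^{-2}.$$
With $\tau=\tau_{n,i}$, the $i$th factor is at least $1$ if $\tau\ge s$, and equals $Q^{\tau-s}+Q^{-\tau}$ otherwise. In both cases it is at least $Q^{-\psi(s,\tau)}$. In particular, the first factor is at least $Q^{-\tau_{n,1}}\ge\frac12$. This proves (3.7).

*Step 3. We combine finitely many scales.*

For every $\tau>0$,
$$\psi(1,\tau)+\sum_{j\ge1}2^{j-1}\psi(2^{-j},\tau)\le\tfrac12.\tag{3.8}$$
Indeed, if $\tau\ge\frac12$, only the first term can be nonzero, and it is at most $\frac12$. Otherwise $2^{-l-1}\le\tau<2^{-l}$ for some $l\ge1$. The terms with $j>l$ vanish, and the term $j=l$ is at most $2^{l-1}(2^{-l}-\tau)$. The remaining terms, including $\psi(1,\tau)$, total at most $2^{l-1}\tau$.

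Let $J=\lfloor(m-1)/2\rfloor$, $\theta_0=2^{-J}$ and $\theta_j=2^{j-1-J}$ for $1\le j\le J$. Then, using (3.8),
$$\sum_{j=0}^J\theta_j=1,\qquad 2\sum_{j=0}^J\theta_j2^{-j}=(J+2)2^{-J},\qquad\sum_{j=0}^J\theta_j\psi(2^{-j},\tau)\le2^{-J-1}.$$
Hölder's inequality and (3.7) now give
$$|I_Q|\,Q^{-(m-1)2^{-J-1}}\le\sum_{n\in I_Q}\prod_{j=0}^J\Bigl(Q^{-\sum_{i=2}^m\psi(2^{-j},\tau_{n,i})}\Bigr)^{\theta_j}\le CQ^{2-(J+2)2^{-J}}.$$
The resulting exponent for $|I_Q|$ is $2-2^{1-J}$ if $m-1=2J$, and $2-3\cdot2^{-J-1}$ if $m-1=2J+1$. In both cases it equals $\chi_m$. □

The third lemma concerns arbitrary nested sets, so it allows any number of new constraints at each step. Put
$$\mathcal R_0(n)=e^{-cn},\qquad\mathcal R_1(n)=e^{-c\sqrt n},\qquad\mathcal R_m(n)=n^{-1/\chi_m}\quad(m\ge2).$$

**Lemma 3.3** *Let $F$ and $C_n$ be nonempty closed convex subsets of $X$ with $F\subset C_{n+1}\subset C_n$. Let $x_1\in C_1$, $x_n=P_{C_n}x_1$ and $u=P_Fx_1$. Suppose that, for some $\kappa\ge1$,*
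$$\operatorname{dist}(x_n,F)\le\kappa\operatorname{dist}(x_n,C_{n+1})\quad\text{for all }n.\tag{3.9}$$

(i) *We have $\|x_n-u\|\le C\|x_1-u\|n^{-1/2}$, with $C$ depending only on $\kappa$.*

(ii) *If $\dim X=d<\infty$ and $m=\min\{\dim F,d-1\}$, then $\|x_n-u\|\le C\|x_1-u\|\mathcal R_m(n)$, with $c,C$ depending only on $d$ and $\kappa$.*

*Proof* The case $x_1=u$ is trivial, so we normalize to $x_1=0$ and $\|u\|=1$. By Lemma 2.1, for $l\ge n$,
$$\|x_l-x_n\|^2\le\|x_l\|^2-\|x_n\|^2,\qquad\|u-x_n\|^2\le1-\|x_n\|^2\le2\operatorname{dist}(x_n,F).\tag{3.10}$$
The last inequality uses $1\le\|x_n\|+\operatorname{dist}(x_n,F)$. For $r=\frac12,\frac14,\dots$, let
$$I(r)=\{n:r<\operatorname{dist}(x_n,F)\le2r\}.$$
If $n\in I(r)$, then $\|x_n\|^2\in[1-4r,1]$, $\|x_n-u\|\le2\sqrt r$, and $\|x_{n+1}\|^2-\|x_n\|^2\ge r^2/\kappa^2$. Hence
$$|I(r)|\le4\kappa^2/r.\tag{3.11}$$

Now suppose that $\dim X=d$. There is an $m$-dimensional subspace $V$ such that
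$$\|P_{V^\perp}(x_n-u)\|\le4r\quad\text{for }n\in I(r).$$
If $\dim F<d$, take $V=\operatorname{span}(F-u)$. Otherwise take $V=u^\perp$; here $\langle x_n,u-x_n\rangle\ge0$ gives $0\le\langle u-x_n,u\rangle\le1-\|x_n\|^2\le4r$.

We can therefore split $I(r)$ into at most $C$ classes such that, for each class, some $v\in V^\perp$ satisfies $\|P_{V^\perp}(x_n-u)-v\|\le r/(4\kappa)$ throughout the class. Fix a class and put
$$w_n=u+v+P_V(x_n-u),$$
$$K=\{w\in u+v+V:\operatorname{dist}(w,F)\le4r,\ \|w-u-v\|\le3\sqrt r\}.$$
Then $\|w_n-x_n\|\le r/(4\kappa)$. We check the hypotheses of Lemma 3.2 in the affine space $u+v+V$, taking $3\sqrt r$ as the unit of length.

(a) The set $K$ contains the ball of radius $r$ about $w_n$ in this space. So we may take $\varepsilon=\sqrt r/3$.

(b) By (3.9) and Lemma 2.1, there is a $1$-Lipschitz affine function $\ell_n$ with $\ell_n\le0$ on $C_{n+1}$ and $\ell_n(x_n)\ge r/\kappa$. Since $F\subset C_{n+1}$, we have $\ell_n\le4r$ on $K$. Also $\ell_n(w_n)\ge3r/(4\kappa)$, whereas $\ell_n(w_l)\le r/(4\kappa)$ for $l>n$ in the class. Thus the linear part of $(2\kappa/r)\ell_n$ serves as $f_n$, with $\Lambda=8\kappa$.

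(c) Divide $[1-4r,1]$ into $\lceil\sigma^{-2}\rceil\le2\sigma^{-2}$ equal intervals. If $\|x_n\|^2$ and $\|x_l\|^2$ lie in the same interval, then $\|w_n-w_l\|\le\|x_n-x_l\|\le2\sigma\sqrt r$ by (3.10).

For $m=0$, the inequalities in (b) show that each class has at most one element. For $m\ge1$ we apply Lemma 3.2. Altogether,
$$|I(r)|\le\begin{cases}C,&m=0,\\ C\log(2/r),&m=1,\\ Cr^{-\chi_m/2},&m\ge2.\end{cases}\tag{3.12}$$

Finally, suppose that $s=\|x_n-u\|>0$. By (3.10), $s^2/2\le\operatorname{dist}(x_j,F)\le1$ for all $j\le n$. Hence $n\le\sum_{r\ge s^2/4}|I(r)|$, where $r$ runs over the dyadic values above. Inequality (3.11) gives $n\le Cs^{-2}$, which is (i). The three cases of (3.12) give $n\le C\log(2/s)$, $n\le C\log^2(2/s)$ and $n\le Cs^{-\chi_m}$, which is (ii). □

We can now state the main theorem.

**Theorem 3.4** *Assume* (A1)–(A4), *let $x_1\in D$, and put $u=P_{\mathcal F}x_1$. Then the method* (1.2) *is well defined, and the following hold.*

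(i) *The sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge strongly to $u$, and $\|z_n-u\|\le\|y_n-u\|\le\|x_n-u\|$.*

(ii) *If* (1.3) *holds, then $\|x_n-u\|\le C\|x_1-u\|n^{-1/2}$.*

(iii) *If* (1.3) *holds, $\dim X=d<\infty$ and $m=\min\{\dim\mathcal F,d-1\}$, then for all $n$*
$$\|x_n-u\|\le C\|x_1-u\|\cdot\begin{cases}e^{-cn},&m=0,\\ e^{-c\sqrt n},&m=1,\\ n^{-1/\chi_m},&m\ge2.\end{cases}$$

*The constants depend only on $\mu$ and the parameters and, in* (iii), *on $d$.*

*Proof* *Step 1. The method is well defined.*

Each $C_n$ is closed and convex. By Lemma 3.1(ii) and induction, it contains $\mathcal F$. The same lemma gives the inequalities in (i). Lemma 2.1 shows that $\|x_n-x_1\|$ and $\|x_n-u\|$ are at most $\|x_1-u\|$.

*Step 2. We show that*
$$c_0\operatorname{res}(x_n)^2\le4\operatorname{dist}(x_n,C_{n+1})\operatorname{dist}(x_n,\mathcal F).\tag{3.13}$$

For $v\in C_{n+1}$ we have $\|x_n-z_n\|\le\|x_n-v\|+\|z_n-v\|\le2\|x_n-v\|$. For $p=P_{\mathcal F}x_n$ we have
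$$\|x_n-p\|^2-\|z_n-p\|^2\le2\|x_n-z_n\|\operatorname{dist}(x_n,\mathcal F).$$
Now (3.13) follows from Lemma 3.1(ii).

*Step 3. We prove strong convergence.*

For $l\ge n$, Lemma 2.1 gives $\|x_l-x_n\|^2\le\|x_l-x_1\|^2-\|x_n-x_1\|^2$. Hence $\{x_n\}$ is a Cauchy sequence; let $q\in D$ be its limit. Since $\operatorname{dist}(x_n,C_{n+1})\le\|x_{n+1}-x_n\|$, inequality (3.13) gives $\operatorname{res}(x_n)\to0$. By Lemma 3.1(i), $\operatorname{res}(q)=0$, so $q\in\mathcal F$. As $\|q-x_1\|\le\|u-x_1\|$, we conclude that $q=u$.

*Step 4. We prove the rates.*

By (1.3) and (3.13), condition (3.9) holds with $F=\mathcal F$ and $\kappa=\max\{1,4\mu^2/c_0\}$. Lemma 3.3 gives (ii) and (iii). □

The improved rate extends to some infinite-dimensional problems.

**Corollary 3.5** *Assume* (A1)–(A4) *and* (1.3). *Suppose that $\mathcal F$ contains a closed affine subspace of finite codimension $d\ge3$, as it does when $X=\mathbb R^d$. Then $\|x_n-u\|\le C\|x_1-u\|n^{-1/\chi_{d-1}}$.*

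*Proof* Let $Z$ be the direction space of that subspace. The closed convex sets $\mathcal F$ and $C_n$ contain a translate of $Z$, so they are invariant under translations by $Z$. Hence their metric projections map $x_1+Z^\perp$ into itself. By Step 4 above, Lemma 3.3 applies to their intersections with this $d$-dimensional affine space. It remains to note that $\mathcal R_m(n)\le C\mathcal R_{d-1}(n)$ for $m\le d-1$. □

**Remark 3.6** Theorem 3.2 of [1] is printed with $\lambda\in(0,1)$, but its proof uses [1, Lemma 3.1], which requires $\lambda<1-k$. Some restriction is necessary. On $\mathbb R$, the mapping $tx=x-3\max\{x,0\}$ (cf. [2]) is $\frac13$-strictly pseudononspreading. Take $N=1$, $\beta_1=1$, $B_1=0$, $T_1x=\{x\}$, $x_1=1$ and $\lambda=\alpha_1^{(2)}=0.9$. Then $y_1=-1.43$, so $u=0\notin C_2$.

## 4 Applications to complementarity and best approximation problems

We describe two situations in which the error bound need not be assumed.

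For a closed convex cone $D$, let $CP(D,B)$ be the set of $p\in D$ such that $\langle p,Bp\rangle=0$ and $\langle v,Bp\rangle\ge0$ for all $v\in D$. It coincides with $VI(D,B)$; see [1, Lemma 4.1]. A mapping between Euclidean spaces is called *polyhedral* if its graph is a finite union of convex polyhedra.

**Theorem 4.1** *Let $D\subset\mathbb R^d$ be a polyhedral cone. Assume* (A1)–(A4), *with $CP(D,B_i)$ in place of $VI(D,B_i)$, and let all $t_i,T_i,B_i$ be polyhedral. Then* (1.2) *satisfies the estimate of Theorem* 3.4(iii), *with constants depending on the data.*

*Proof* Robinson [15] proved that a polyhedral multi-valued mapping $\Gamma$ with $\Gamma(0)\neq\emptyset$ satisfies $\operatorname{dist}(x,\Gamma(0))\le C\|v\|$ whenever $x\in\Gamma(v)$ and $\|v\|$ is small enough. Apply this to the inverse of the polyhedral mapping
$$x\mapsto\prod_{i=1}^N\bigl(\{x-t_ix\}\times\{x-G_ix\}\times(x-T_ix)\bigr).$$
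This gives (1.3) when $\operatorname{res}(x)$ is below a positive threshold. For the other points in (1.3), $\operatorname{dist}(x,\mathcal F)\le\|x_1-u\|$, so it suffices to enlarge $\mu$. □

Lemma 3.3 also applies to the method that stores all supporting half-spaces, studied by Pang [16].

**Theorem 4.2** *Let $K_1,\dots,K_N\subset\mathbb R^d$ be closed convex sets whose relative interiors have a common point, and put $F=\bigcap_iK_i$. Let $x_1\in C_1=\mathbb R^d$ and*
$$C_{n+1}=\{p\in C_n:\langle x_n-P_{K_i}x_n,p-P_{K_i}x_n\rangle\le0\text{ for all }i\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .$$
*Then $\|x_n-P_Fx_1\|\le C\mathcal R_m(n)$, where $m=\min\{\dim F,d-1\}$ and the constants depend on the data.*

*Proof* We have $F\subset C_n$, so $\{x_n\}$ is bounded. By Bauschke, Borwein and Li [17], the hypothesis implies that on each bounded set $\operatorname{dist}(x,F)\le\kappa\max_i\operatorname{dist}(x,K_i)$ for some $\kappa$. Since $\operatorname{dist}(x_n,K_i)\le\operatorname{dist}(x_n,C_{n+1})$, condition (3.9) holds. □

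## 5 Worst-case examples

We now show that the polynomial rates in Theorem 3.4(iii) are optimal. Take $D=X=\mathbb R^d$, $N=1$, $t_1=I$, $B_1=I-P_K$ for a closed convex set $K$, and $T_1x=\{Tx\}$. Fix
$$k=0,\quad\lambda=\tfrac12,\quad\phi_1=\eta=\beta_1=\delta_1^1=1,\quad\alpha_n^{(1)}=\tfrac1{4n},\quad\alpha_n^{(3)}=\gamma_n^{(0)}=\gamma_n^{(1)}=\tfrac12 .$$
These choices meet all the conditions on the coefficients in [1, Theorem 3.2]. They give $\mathcal F=K\cap F(T)$ and
$$y_n=\tfrac12(x_n+P_Kx_n),\qquad z_n=\tfrac12(y_n+Ty_n).$$

**Example 5.1** *Let $2\le m\le d-1$. There are $L,\mu,c>0$, depending only on $m$, with the following property. For every sufficiently large $n$ there are a closed convex set $K\subset\mathbb R^d$ and an $L$-Lipschitzian quasi-nonexpansive mapping $T:\mathbb R^d\to\mathbb R^d$ such that $\dim\mathcal F=m$, $\operatorname{dist}(x,\mathcal F)\le\mu\operatorname{res}(x)$ on $\mathbb R^d$, and the method* (1.2) *started at $x_1=0$ satisfies*
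$$\|x_1-u\|=1,\qquad\|x_n-u\|\ge c\,n^{-1/\chi_m}.$$
*When $m=d-1$, one can also arrange that $\dim\mathcal F=d$.*

*Solution.* Put $J=\lceil(m-1)/2\rceil$, and let $\varepsilon$ be a small integer power of $2^{-2^J}$. The numbers $Q_j=\varepsilon^{-2^{-j}}$, $0\le j\le J$, are powers of $2$, and $Q_j^2=Q_{j-1}$. Write $Q(i)=Q_{\lceil i/2\rceil}$. All constants below depend only on $m$.

*Step 1. We place $\varepsilon^{-\chi_m}$ points near a paraboloid.*

The grid
$$\mathcal G=\{g\in\mathbb Z^{m-1}:Q(i)\le g_i<2Q(i)\text{ for all }i\}$$
has $M=\varepsilon^{-\chi_m}$ points. Define
$$K_0=\Bigl\{w\in\mathbb R^m:w^{(m)}\ge\sum_{i<m}\frac{(w^{(i)})^2}{\varepsilon Q(i)^2}\Bigr\},\qquad\omega_g=\varepsilon\bigl(Q(1)g_1,\dots,Q(m-1)g_{m-1},\|g\|^2\bigr).$$
The point $\omega_g$ lies on the boundary of $K_0$, where
$$\bigl(2g_1/Q(1),\dots,2g_{m-1}/Q(m-1),-1\bigr)$$
is an outer normal. This vector has norm at most $4\sqrt m$, and its inner product with $\omega_{g'}-\omega_g$ is $-\varepsilon\|g-g'\|^2$. Let $\nu_g$ be its normalization, and put $\zeta=1/(4\sqrt m)$ and $w_g=\omega_g+\zeta\varepsilon\nu_g$. Then
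$$P_{K_0}w_g=\omega_g,\qquad\langle\nu_g,w_{g'}-\omega_g\rangle\le0\quad(g'\ne g).\tag{5.1}$$
Since $\varepsilon Q(i)^2\le\varepsilon Q_1^2=1$, all $\omega_g$ and $w_g$ have norm at most a constant $\Lambda$, and their first coordinates are at least $1$. Moreover,
$$\|w_g-w_{g'}\|\le C\varepsilon\sum_iQ(i)|g_i-g_i'|.\tag{5.2}$$

*Step 2. We find a constant $\Theta$ and distinct numbers $\tau_g\in[0,\Theta]$ with*
$$\|w_g-w_{g'}\|^2\le\tfrac12|\tau_g-\tau_{g'}|.\tag{5.3}$$

Call $(g_{2j-1},g_{2j})$ the $j$th block of $g$, and let $\pi_j(g)<Q_j^2$ be its index from Lemma 2.4. If the last block has only one coordinate, we use one row of the square. Put
$$\tau_g=\Theta\sum_{j=1}^J3^{-j}(\varepsilon Q_j)^2\pi_j(g).$$
As $(\varepsilon Q_j)^2\pi_j(g)\le(\varepsilon Q_{j-1})^2\le1$, we have $0\le\tau_g\le\Theta$.

Suppose that $g$ and $g'$ first differ in block $j$, and let $\Delta=|\pi_j(g)-\pi_j(g')|\ge1$. The later blocks contribute at most $\frac12\Theta3^{-j}(\varepsilon Q_j)^2$ to the difference, so
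$$|\tau_g-\tau_{g'}|\ge\tfrac12\Theta3^{-J}(\varepsilon Q_j)^2\Delta .$$
By (5.2) and Lemma 2.4,
$$\|w_g-w_{g'}\|\le C\varepsilon\Bigl(Q_j\sqrt\Delta+\sum_{j<l\le J}Q_l^2\Bigr)\le C\varepsilon Q_j\sqrt\Delta .$$
Thus (5.3) holds for a sufficiently large $\Theta$.

*Step 3. We prescribe the iterates.*

Regard $\mathbb R^m$ as a subspace of $\mathbb R^d$, and let $e$ be a unit vector orthogonal to it. Put
$$K=\varepsilon K_0+(\mathbb R^m)^\perp,\qquad F=e+\varepsilon\{w\in K_0:\|w\|\le\Lambda\}.$$
Then $0\in K$, $F\subset K$, $\dim F=m$ and $P_F0=e$.

Let $A$ be a large power of $2$, chosen in terms of $m$ alone. We then take $\varepsilon$ small, in particular with $A\varepsilon\le1$. The constants in the $O$-terms below do not depend on $A$. Set
$$h_g=\bigl(1-\tfrac32A\varepsilon^2+\varepsilon^2(\tau_g-\|w_g\|^2)\bigr)^{1/2}=1-\tfrac34A\varepsilon^2+O(\varepsilon^2).$$
For large $A$ we have $1-A\varepsilon^2<h_g<1$.

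Define $n_0$ by $2^{1-n_0}=A\varepsilon^2$, and put $\xi_j=(1-2^{1-j})e$ for $1\le j\le n_0$. Let $\xi_{n_0+1},\dots,\xi_{n_0+M}$ be the points $\varepsilon w_g+h_ge$, listed in increasing order of $\tau_g$. Their squared norms are $1-\frac32A\varepsilon^2+\varepsilon^2\tau_g$. So the norms $\|\xi_j\|$ increase strictly and are at most $1$. We claim that
$$\langle\xi_j,\xi_l-\xi_j\rangle\ge0\qquad(j\le l).\tag{5.4}$$

For $j\le n_0$ this follows by comparing the components along $e$. Otherwise, let $\xi_j,\xi_l$ correspond to $g,g'$, and put $\tau=\tau_{g'}-\tau_g$. By (5.3),
$$|h_g-h_{g'}|\le|h_g^2-h_{g'}^2|\le C\varepsilon^2\sqrt\tau .$$
Hence, for small $\varepsilon$,
$$\|\xi_l-\xi_j\|^2\le\tfrac12\varepsilon^2\tau+C\varepsilon^4\tau\le\varepsilon^2\tau=\|\xi_l\|^2-\|\xi_j\|^2,$$
which is (5.4).

For $j<n_0+M$, put
$$\bar y_j=\tfrac12(\xi_j+P_K\xi_j),\qquad\varphi_j(x)=\langle\xi_{j+1},x-\xi_{j+1}\rangle,\qquad\Delta_j=-\varphi_j(\bar y_j).$$
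Since $\|\bar y_j\|\le\|\xi_j\|<\|\xi_{j+1}\|$, we have $\Delta_j>0$. For $j\le n_0$ we have $\bar y_j=\xi_j$. For $j>n_0$, (5.1) gives
$$\bar y_j=\varepsilon\omega_g+\tfrac12\zeta\varepsilon^2\nu_g+h_ge,\qquad\operatorname{dist}(\bar y_j,K)=\tfrac12\zeta\varepsilon^2.\tag{5.5}$$

If $j\ge n_0$, $w\in\mathbb R^m$, $\|w\|\le\Lambda$ and $|h-1|\le A\varepsilon^2$, then
$$\varphi_j(\varepsilon w+he)=h-1+\tfrac34A\varepsilon^2+O(\varepsilon^2).$$
Thus $\varphi_j=\frac34A\varepsilon^2+O(\varepsilon^2)$ on $F$. Also $\Delta_{n_0}=\frac14A\varepsilon^2+O(\varepsilon^2)$, and $\Delta_j=O(\varepsilon^2)$ for $j>n_0$. We fix $A$ so large that $\Delta_{n_0}\ge\varepsilon^2$ and
$$F\subset H_j:=\{x:\varphi_j(x)\ge\Delta_j\}\qquad(n_0\le j<n_0+M).$$

*Step 4. We construct $T$ and verify the hypotheses.*

For $n_0\le j<n_0+M$, let $O_j$ be the closed ball about $\bar y_j$ of radius $s=\zeta\varepsilon^2/4$. The centers are at least $\varepsilon^2$ apart, because their projections onto $K$ are. So the balls are disjoint. They contain none of $\xi_1,\dots,\xi_{n_0-1}$, and $\operatorname{dist}(x,F)\le2A\varepsilon^2$ on each of them. Put $\psi_j(x)=\max\{0,1-\|x-\bar y_j\|/s\}$ and
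$$\Pi x=P_Fx+\sum_{j=n_0}^{n_0+M-1}\psi_j(x)(P_{H_j}x-P_Fx),\qquad T=2\Pi-I .$$

On $O_j$ we have $\|P_{H_j}x-P_Fx\|\le4A\varepsilon^2$. Hence the $j$th summand is $(2+16A/\zeta)$-Lipschitz there, and it vanishes outside the interior of $O_j$. Since the balls are disjoint, $T$ is Lipschitzian with a constant depending only on $m$.

Each $Tx$ is a convex combination of the points $(2P_F-I)x$ and $(2P_{H_j}-I)x$. These reflections are nonexpansive and fix $F$, so $\|Tx-p\|\le\|x-p\|$ for $p\in F$. On $O_j$, Lemma 2.1 gives
$$\langle\Pi x-x,P_Fx-x\rangle\ge(1-\psi_j(x))\operatorname{dist}(x,F)^2+\psi_j(x)\operatorname{dist}(x,H_j)^2.\tag{5.6}$$
The right side is positive for $x\notin F$, since $\psi_j=1$ only at $\bar y_j\notin H_j$. Outside the balls, $\Pi=P_F$. Therefore $F(T)=F$, the mapping $T$ is quasi-nonexpansive, $\mathcal F=F$, and $u=e$.

Here $\operatorname{res}(x)=\max\{\operatorname{dist}(x,K),2\|x-\Pi x\|\}$. There are three cases.

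- Outside the balls, $\operatorname{res}(x)\ge2\operatorname{dist}(x,F)$.
- On $O_j$ with $j>n_0$, (5.5) gives $\operatorname{res}(x)\ge\zeta\varepsilon^2/4$.
- On $O_{n_0}$, we have $\operatorname{dist}(x,F)\ge\operatorname{dist}(x,H_{n_0})\ge2\Delta_{n_0}-s\ge\varepsilon^2$. So (5.6) gives $\|x-\Pi x\|\ge\varepsilon^2/(2A)$.

Since $\operatorname{dist}(x,F)\le2A\varepsilon^2$ on the balls, the error bound holds on $\mathbb R^d$ with $\mu$ depending only on $m$.

*Step 5. The method produces the prescribed iterates.*

We show by induction on $j\le n_0+M$ that $x_j=\xi_j$ and that $\xi_l\in C_j$ for all $l\ge j$. This is clear for $j=1$. Suppose that it holds for some $j<n_0+M$.

Then $y_j=\bar y_j$ and $z_j=\Pi\bar y_j$. So $z_j=e$ if $j<n_0$, and $z_j=P_{H_j}\bar y_j$ otherwise. In both cases $z_j$ is the mirror image of $y_j$ in the hyperplane $\{\varphi_j=0\}$. The condition $\|z_j-p\|\le\|y_j-p\|$ is therefore $\varphi_j(p)\ge0$. By (5.4), every $\xi_l$ with $l>j$ satisfies it.

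The condition $\|y_j-p\|\le\|x_j-p\|$ is void for $j\le n_0$. For $j>n_0$ it reads $\langle\nu_g,p-\varepsilon\omega_g\rangle\le\frac34\zeta\varepsilon^2$, and every $\xi_l$ with $l>j$ satisfies it by (5.1).

Hence all these points lie in $C_{j+1}$. Since $\xi_{j+1}$ is the point of least norm in $\{\varphi_j\ge0\}\supset C_{j+1}$, we obtain $x_{j+1}=\xi_{j+1}$. This completes the induction.

Comparing first coordinates, we find that
$$\|x_j-u\|\ge\varepsilon\qquad(n_0<j\le n_0+\varepsilon^{-\chi_m}).$$
Given a large $n$, choose the largest integer power $\varepsilon$ of $2^{-2^J}$ with $\varepsilon^{-\chi_m}\ge n$. Then $\varepsilon\ge2^{-2^J}n^{-1/\chi_m}$ and $n_0\le1+2\log_2(1/\varepsilon)<n$. This proves the lower bound.

Replacing $F$ by $F+[0,\infty)e$ raises its dimension by one. The inclusions $F\subset K$ and $F\subset H_j$ persist, because each $\varphi_j$ increases in the direction $e$. The rest of the argument is unchanged, which gives the last assertion. □

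**Remark 5.2** The construction works in any Hilbert space of dimension greater than $m$. Since $\chi_m\to2$, the exponent $\frac12$ in the uniform estimate of Theorem 3.4(ii) cannot be increased in infinite dimensions. The example uses both inequalities in the definition of $C_{n+1}$. We make no claim of optimality for methods that add only one half-space per step, or for the special cases in Section 4.
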